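# WHEN FOUR POPULATIONS SUFFICE: A SIGN-FLIP PROOF OF COMPARATIVE ESTIMABILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One independently randomized cohort supports unbiased comparison of two designs, although it supports no unbiased estimate of either design's risk. Anonymous (2026) derives this from a characterization: a quadratic form in the sums of potential outcomes is unbiasedly estimable exactly when its diagonal vanishes. The proofs we know establish necessity by first working out the structure of an arbitrary estimator's mean. We remove that step. Two evaluations of the estimator are added in two different orders, and one expectation gives $8A_{ii}=0$. The argument uses only linearity, holds for every assignment law, and covers randomized estimators without a reduction. Sufficiency is the product rule for independent variables. The same symmetry determines the exact minimax bias. We also give a short, self-contained derivation of the regret bound that rests on the characterization.

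## 1 INTRODUCTION

Two randomization designs can treat every unit with probability one half and still differ greatly in precision. Suppose a clinic has run a trial by independent coin flips and wonders whether pair matching would have done better. The mean squared error of either design involves the product of each patient's treated and control outcomes, and the clinic has seen one factor of each product.

This obstacle goes back to Neyman (1923). Harshaw et al. (2026) characterize the quadratic forms that escape it under general designs. Anonymous (2026), henceforth the source paper, shows that all differences of centered-design risks escape it. That result, its Theorem 3.1, is the main theorem on which its learning procedure is built.

Both papers prove impossibility by studying an estimator's mean as a function of the unknown outcomes. They split this function into two summands, each missing one variable, and then show that the target admits no such splitting. *Can the contradiction be read directly from the estimator?*

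It can. Let $S(Z,Y)$ be any statistic of the assignment signs and observed outcomes, and let $v$ be the $i$th coordinate vector. Because $Z_i=\pm1$,

$$S(Z,v)+S(Z,-v)=S(Z,Z_iv)+S(Z,-Z_iv). \tag{1}$$

The left side evaluates $S$ on two populations whose target is $4A_{ii}$. The right side evaluates it on two populations whose target is zero. Unbiasedness therefore forces $A_{ii}=0$.

This note makes three contributions. **(i) A simpler proof:** Identity (1) and the product rule prove the main theorem in full, with no lemma or outside result (Theorem 3.1). **(ii) Sharpness:** Four populations are the fewest that can witness the obstruction, and flipping all signs gives its exact size (Propositions 4.1 and 4.2). **(iii) The learning guarantee:** The classical weight-sum argument replaces the source paper's mirror-descent analysis, with the same constants (Theorem 5.1).

Section 2 fixes the model, Sections 3 to 5 state the results, and Section 6 discusses their scope. Appendix A credits earlier work, and Appendices B and C contain all proofs.

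## 2 Finite-population setting

A *population* is a pair $(a,b)\in[-1,1]^n\times[-1,1]^n$ of treated and control outcomes. Put $\mu=a+b$. An assignment $Z\in\{-1,1\}^n$ reveals $Y_i=a_i$ if $Z_i=1$ and $Y_i=b_i$ if $Z_i=-1$. Write $P=2Y$. *Independent fair assignment* means that $Z$ is uniform on $\{-1,1\}^n$.

The estimator $\widehat\tau=2Z^\top Y/n$ of $\tau=\mathbf 1^\top(a-b)/n$ has error $\mu^\top Z/n$. A design $h$ with $\mathbb E_hZ=0$ and covariance $\Sigma_h$ therefore has normalized risk

$$r_h=\tfrac14\,\mathbb E_h(\widehat\tau-\tau)^2=\frac{\mu^\top\Sigma_h\mu}{4n^2},\qquad (\Sigma_h)_{ii}=\mathbb E_hZ_i^2=1. \tag{2}$$

Label independent fair assignment by $0$. Then $\Sigma_0=I$ and $r_0\le1/n$.

A *statistic* is a measurable real function $S(Z,Y,U)$, integrable under every population. The seed $U$ carries any auxiliary randomness, and the law of $(Z,U)$ does not depend on the population. We use the same $(Z,U)$ for all populations and omit $U$ from the notation. A statistic is *unbiased* for a target if its mean equals that target at every population.

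## 3 Step 1: Estimability from one sign flip

The following is Theorem 3.1 of the source paper.

**Theorem 3.1 (Zero-diagonal characterization).** *Fix a symmetric matrix $A$. Under independent fair assignment, some possibly randomized statistic is unbiased for $\mu^\top A\mu$ if and only if $\operatorname{diag}(A)=0$, and then $P^\top AP$ is such a statistic. Consequently no risk $r_h$ has an unbiased estimator, while all centered designs $h,g$ satisfy*

$$\mathbb E\,\frac{P^\top(\Sigma_h-\Sigma_g)P}{4n^2}=r_h-r_g. \tag{3}$$

Table 1 holds all the data needed for necessity. Whatever $Z$ is, its upper two rows and its lower two rows produce the same pair of observations, $v$ and $-v$.

Table 1: **The two halves have equal observations and unequal targets.** Here $v$ is the $i$th coordinate vector.

| Population $(a,b)$ | Observed $Y$ | $\mu$ | Target $\mu^\top A\mu$ |
|---|---|---|---|
| $(v,v)$ | $v$ | $2v$ | $4A_{ii}$ |
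| $(-v,-v)$ | $-v$ | $-2v$ | $4A_{ii}$ |
| $(v,-v)$ | $Z_iv$ | $0$ | $0$ |
| $(-v,v)$ | $-Z_iv$ | $0$ | $0$ |

**What the proof removes.** The source paper proves necessity in four steps:

1. Integrate out the auxiliary randomness.
2. Split the expectation by the value of $Z_i$ to obtain a representation $F(a_i)+G(b_i)$.
3. Observe that such a function has zero rectangular difference.
4. Evaluate the target at the four corners and compare.

Identity (1) replaces the first three steps by commutativity of addition. It holds before any averaging, so nothing about the law of $(Z,U)$ enters. For sufficiency, we also dispense with the decomposition of $P$ into signal and noise and with the ensuing matrix expansion.

## 4 Step 2: How sharp the obstruction is

The results of this section are not needed for Theorem 3.1. The first shows that Table 1 cannot be shortened.

**Proposition 4.1 (Three populations never suffice).** *Under independent fair assignment, given at most three distinct populations and a real target value for each, some statistic has exactly those means.*

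The second applies the sign flip to all units at once.

**Proposition 4.2 (Exact minimax bias).** *Under independent fair assignment, every symmetric $A$ satisfies*

$$\min_S\ \sup_{a,b\in[-1,1]^n}\big|\mathbb ES-\mu^\top A\mu\big|=2\sum_{i=1}^n|A_{ii}|. \tag{4}$$

*The lower bound holds under every assignment law.*

**Clinic interpretation.** Take $A=\Sigma_h/(4n^2)$. Any estimate of a design's risk has worst-case bias at least $1/(2n)$, which is half the largest possible risk of independent assignment. The comparison of matching with coin flips in (3) has no bias.

## 5 Step 3: From comparison to regret

The source paper uses (3) to choose designs over cohorts $t=1,\dots,T$ of sizes $n_t$. Fix in advance the populations, contexts, candidate designs, weights $\omega_t\ge0$, and a finite nonempty policy class $\mathcal E$. Policy $e$ selects at time $t$ a centered design with covariance $\Sigma_{te}$ and risk $r_{te}$.

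Let $\mathcal G_t$ be the information available before cohort $t$ is assigned. The learner chooses a $\mathcal G_t$-measurable rate $\epsilon_t\in(0,1]$ and hint $m_t\in[-1,1]^{\mathcal E}$, and draws $J_t\mid\mathcal G_t\sim\mathrm{Bernoulli}(\epsilon_t)$.

If $J_t=1$, it assigns the cohort by fresh independent fair signs. It also simulates $M\ge1$ fresh assignments $G_{te}^{(j)}$ from each policy's design and records

$$\widehat D_{te}=\frac1{4n_t^2}\Big\{\frac1M\sum_{j=1}^M\big(P_t^\top G_{te}^{(j)}\big)^2-\|P_t\|_2^2\Big\}\in[-1,1]. \tag{5}$$

For a policy that selects design $0$, it records $\widehat D_{te}=0$ instead. If $J_t=0$, it deploys a policy drawn from $q_t$. For a learning rate $\eta>0$, the updates are

$$q_{te}\propto\exp\Big(-\eta\sum_{s<t}\omega_s\widehat X_{se}-\eta\omega_tm_{te}\Big),\qquad \widehat X_t=m_t+\frac{J_t}{\epsilon_t}(\widehat D_t-m_t), \tag{6}$$

where the correction is zero when $J_t=0$. The next statement is Theorem 5.1 of the source paper.

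**Theorem 5.1 (Regret with corrected hints).** *Put*

$$\bar r_t=\epsilon_tr_{t0}+(1-\epsilon_t)\sum_eq_{te}r_{te},\qquad V_T=\mathbb E\sum_t\frac{\omega_t^2}{\epsilon_t}\,\mathbb E\big[\|\widehat D_t-m_t\|_\infty^2\mid\mathcal G_t,J_t=1\big].$$

*For every $\eta>0$,*

$$\mathbb E\sum_t\omega_t\bar r_t-\min_{e\in\mathcal E}\sum_t\omega_tr_{te}\le\mathbb E\sum_t\frac{\omega_t\epsilon_t}{n_t}+\frac{\log|\mathcal E|}{\eta}+\frac\eta2V_T. \tag{7}$$

The original proof combines two proximal optimality conditions, the Bregman three-point identity, Pinsker's and Hölder's inequalities, and completion of a square. Appendix C bounds a single ratio, using Hoeffding's lemma on its numerator and Jensen's inequality on its denominator.

## 6 Discussion

Averaged over a sign, a unit with equal potential outcomes looks the same as a unit with opposite ones, yet a nonzero diagonal entry gives them different targets. This symmetry accounts for both the impossibility in Theorem 3.1 and its exact size in (4).

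The earlier proofs were already short, and (1) is a four-corner relation like theirs. The simplification comes from placing the corners symmetrically about zero and comparing them before taking expectations, which makes any analysis of the mean function unnecessary. The statements of Theorems 3.1 and 5.1 belong to the source paper. We do not revisit its inference results or experiments.

## AI USE STATEMENT

This note was written by an AI system. Its proofs have not been machine-checked, and it reports no experiments.

## A Relation to existing arguments

**Estimable quadratic forms.** The closest proofs are in Appendix D of the source paper and Section S7.4 of Harshaw et al. (2026). Proposition 1 of the latter says that a quadratic form in potential outcomes is unbiasedly estimable exactly when it gives zero weight to every pair that is never jointly observed. It covers more general designs than Theorem 3.1. Its proof uses a Horvitz–Thompson estimator in one direction and an additive splitting in the other. Aronow & Samii (2013) treat the related problem of zero pairwise inclusion probabilities. We keep the source paper's estimator $P^\top AP$ and its device of setting all but one unit's outcomes to zero.

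**Equal marginals, different pairings.** It is classical that an experiment does not reveal how treated and control outcomes are paired (Neyman, 1923). Aronow et al. (2014) use the two extreme pairings to bound the variance, and the halves of Table 1 are those pairings for a fair sign. Comparing two priors that induce the same data law, as Proposition 4.2 does, is the standard lower-bound method associated with Le Cam. The source paper also uses a uniform sign prior, for its minimax bound on estimating $\tau$.

**Exponential weights with hints.** Regret bounds in terms of hint error, such as (10) below, are due to Rakhlin & Sridharan (2013). Tracking the total weight with Hoeffding's lemma is the textbook analysis without hints (Cesa-Bianchi & Lugosi, 2006, Chapter 2). Chen & Peng (2020) and Ha (2026) use log-sum-exp potentials for the optimistic version to obtain finer bounds for games. Appendix C adapts these known ideas and claims no new online-learning technique.

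## B Proofs for estimability

**Proof of Theorem 3.1.** The coordinates $P_i$ are independent, with means $\frac12(2a_i)+\frac12(2b_i)=\mu_i$. Hence $\mathbb EP_iP_j=\mu_i\mu_j$ for $i\ne j$. If $\operatorname{diag}(A)=0$, only these products occur in $P^\top AP$, so it is unbiased.

Conversely, let $S$ be unbiased and let $v$ be the $i$th coordinate vector. Since $Z_i=\pm1$,

$$S(Z,v)+S(Z,-v)=S(Z,Z_iv)+S(Z,-Z_iv).$$

In order, the four terms are $S(Z,Y)$ under the populations $(v,v)$, $(-v,-v)$, $(v,-v)$, $(-v,v)$, for which $\mu=2v,-2v,0,0$. Taking expectations gives $4A_{ii}+4A_{ii}=0$.

By (2), $\Sigma_h$ has unit diagonal and $\Sigma_h-\Sigma_g$ has zero diagonal. This gives both claims about risks. □

**Proof of Proposition 4.1.** Under each population, $(Z,Y)$ is uniform on a set of $2^n$ points. Distinct populations give distinct sets, because $Z=\mathbf 1$ reveals $a$ and $Z=-\mathbf 1$ reveals $b$.

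Suppose the given laws satisfy a nontrivial linear relation. Its coefficients sum to zero, so both signs occur. There are at most three coefficients, so one sign occurs exactly once. One law is then a convex combination of the others, and its support contains another's support. This is impossible for distinct sets of equal size.

The laws are thus linearly independent vectors on the finite union of their supports. The linear equations prescribing the means of $S$ therefore have a solution there. Set $S=0$ elsewhere. □

**Proof of Proposition 4.2.** Let $S^\star=\sum_{i\ne j}A_{ij}P_iP_j+2\sum_iA_{ii}Y_i^2$. Since $2\,\mathbb EY_i^2=a_i^2+b_i^2$, its bias is $-2\sum_iA_{ii}a_ib_i$. This proves the upper bound.

For the lower bound, fix any assignment law, any statistic $S$, and $\sigma\in\{-1,1\}^n$. Average over the $2^n$ populations with $a\in\{-1,1\}^n$ and $b_i=\sigma_ia_i$. For each $Z$, the map $a\mapsto Y$ flips a fixed set of signs and so permutes the cube. The average of $\mathbb ES$ is therefore

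$$c=2^{-n}\sum_{y\in\{-1,1\}^n}\mathbb ES(Z,y),$$

which does not depend on $\sigma$.

We have $\mu_i=(1+\sigma_i)a_i$, and $a_ia_j$ averages to zero for $i\ne j$. The average target is thus $\sum_iA_{ii}(1+\sigma_i)^2$, and the average bias is

$$c-2\operatorname{tr}A-2\sum_i\sigma_iA_{ii}.$$

Choose $\sigma$ with $\sigma_iA_{ii}=|A_{ii}|$ for all $i$. The average biases for $\sigma$ and $-\sigma$ differ by $4\sum_i|A_{ii}|$. One of them has absolute value at least $2\sum_i|A_{ii}|$, and so does the bias at some population in that average. □

## C Proof for learning

We use Hoeffding's lemma (Hoeffding, 1963): a finitely valued random variable with $|\xi|\le c$ satisfies $\mathbb E\exp(\xi)\le\exp(\mathbb E\xi+c^2/2)$. To verify it, put $K(s)=\log\mathbb E\exp(s\xi)$. Then $K(0)=0$ and $K'(0)=\mathbb E\xi$. Also $K''(s)$ is the variance of $\xi$ under a reweighted law, so $K''\le c^2$. Taylor's formula gives the claim.

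**Proof of Theorem 5.1.** Put $w_{te}=\exp(-\eta\sum_{s<t}\omega_s\widehat X_{se})$ and $W_t=\sum_ew_{te}$. For a fixed $t$, abbreviate $\ell=\eta\omega_t\widehat X_t$ and $k=\eta\omega_tm_t$. By (6), $w_{te}$ is proportional to $q_{te}\exp(k_e)$. Therefore

$$\frac{W_{t+1}}{W_t}=\frac{\sum_eq_{te}\exp(k_e-\ell_e)}{\sum_eq_{te}\exp(k_e)}. \tag{8}$$

By Hoeffding's lemma, the numerator is at most $\exp(\langle q_t,k-\ell\rangle+\frac12\|k-\ell\|_\infty^2)$. By Jensen's inequality, the denominator is at least $\exp\langle q_t,k\rangle$. Hence

$$\log\frac{W_{t+1}}{W_t}\le-\langle q_t,\ell\rangle+\tfrac12\|\ell-k\|_\infty^2. \tag{9}$$

Sum over $t$, and use $W_1=|\mathcal E|$ and $W_{T+1}\ge w_{T+1,e}$. For every $e$ this gives

$$\sum_t\omega_t\big(\langle q_t,\widehat X_t\rangle-\widehat X_{te}\big)\le\frac{\log|\mathcal E|}\eta+\frac\eta2\sum_t\frac{\omega_t^2J_t}{\epsilon_t^2}\|\widehat D_t-m_t\|_\infty^2. \tag{10}$$

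Averaging (5) over the simulated assignments gives $P_t^\top(\Sigma_{te}-I)P_t/(4n_t^2)$. By (3), $\mathbb E[\widehat D_{te}\mid\mathcal G_t,J_t=1]=r_{te}-r_{t0}$. This also holds for policies that select design $0$. Since $J_t=1$ has conditional probability $\epsilon_t$, we get $\mathbb E|\widehat X_{te}|\le3$ and $\mathbb E[\widehat X_{te}\mid\mathcal G_t]=r_{te}-r_{t0}$, and the last sum in (10) has mean $V_T$.

The vector $q_t$ is $\mathcal G_t$-measurable and sums to one, so $r_{t0}$ cancels when we take expectations in (10):

$$\mathbb E\sum_t\omega_t\Big(\sum_fq_{tf}r_{tf}-r_{te}\Big)\le\frac{\log|\mathcal E|}\eta+\frac\eta2V_T.$$

Finally, $\bar r_t\le\epsilon_t/n_t+\sum_fq_{tf}r_{tf}$, because risks are nonnegative and $r_{t0}\le1/n_t$. The sums $\sum_t\omega_tr_{te}$ are deterministic, and choosing $e$ to minimize them proves (7). □
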